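# On the Limit Law of the APF Test for Poisson Processes: Does It Determine the Intensity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cramér–von Mises statistic for a Poisson process with estimated shift and scale has a limit law that is free of the parameters but depends on the shape of the intensity. We ask what this law determines. It determines the total mass. However, any finitely many intensities of equal mass can be changed arbitrarily little, in $L^1$ or in a weighted $L^r$ with $1<r<2$, so that their limit laws coincide exactly. For $r=2$ this is false.

## 1. Introduction

For i.i.d. observations, the effect of estimated parameters on the Cramér–von Mises statistic has been studied since Darling [5] and Kac, Kiefer and Wolfowitz [9]. In a shift and scale family the limit law does not involve the parameters [14], so the test is *asymptotically parameter free* (APF). The law does involve the baseline density. Its Fredholm determinant is given in [13], tables for particular densities in [12], and fine spectral asymptotics for the normal density in [11].

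For Poisson processes the test of a simple hypothesis is asymptotically distribution free [4]. The APF property was proved by Dabye [2] for a shift parameter, and by Dabye, Kutoyants and Tanguep [3] for shift and scale. Here too the thresholds must be computed for each baseline intensity. This dependence can be removed by transforming the statistic [10], [1].

All these works go from the model to the limit law. We consider the opposite direction, in the spirit of Kac [8]: *what does the table of thresholds of the test in [3] say about the intensity?* We know of no earlier study of this question. We show that arbitrarily many different shapes can have exactly the same table, and that the total mass is the only $L^1$-continuous characteristic that the table determines. We also find the exponent $r$ at which the underlying approximation theorem fails.

The closest known fact concerns one linear constraint. The spectrum of a constrained quadratic form does not depend on the signs of the coordinates of the constraint in the eigenbasis (see Golub [7]). With shift and scale there are two constraints, tied by a nonlinear differential equation that changes of sign do not preserve. Our main task is to overcome this. We also borrow the idea of correcting a function on a small set, familiar from Menshov's theorems and from the absence of linear functionals on $L^p$, $p<1$ [6].

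## 2. Statement of the problem and auxiliary results

Let $X_1,\dots,X_n$ be independent Poisson processes on $\mathbb R$. Under the null hypothesis their intensity is $\lambda((t-\alpha)/\beta)$, where $\lambda$ is known and $\vartheta=(\alpha,\beta)$ is not. Put $\Lambda(s)=\int_{-\infty}^s\lambda$ and $\Lambda(\vartheta,t)=\beta\Lambda((t-\alpha)/\beta)$. The statistic of [3] is
$$
\hat\Delta_n=\frac n{\hat\beta_n^2}\int_{\mathbb R}\Big[\frac1n\sum_{j=1}^nX_j(t)-\Lambda(\hat\vartheta_n,t)\Big]^2d\Lambda(\hat\vartheta_n,t).
$$
We work with all intensities of finite Fisher information.

*Class $\mathscr F$. The function $\lambda\ge0$ is locally absolutely continuous, its mass $\Lambda(\infty)$ is positive and finite, and $\int_{\{\lambda>0\}}(1+s^2)\lambda'^2/\lambda\,ds<\infty$.*

For $\lambda\in\mathscr F$ the functions $\lambda'$ and $s\lambda'$ are integrable, so $\lambda$ and $s\lambda$ vanish at infinity. Set
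$$
\ell(s)=-\frac{\lambda'(s)}{\lambda(s)}\binom1s,\qquad
\mathbb I=\int\ell\ell^{\top}d\Lambda,\qquad
\dot\Lambda(s)=\int_{-\infty}^s\ell\,d\Lambda=\binom{-\lambda(s)}{\Lambda(s)-s\lambda(s)}.
$$
The matrix $\mathbb I$ is nondegenerate. With a Wiener process $W$, define
$$
\Delta(\lambda)=\int_{\mathbb R}\big[W(\Lambda(s))-\langle\zeta,\dot\Lambda(s)\rangle\big]^2d\Lambda(s),\qquad
\zeta=\mathbb I^{-1}\!\int\ell\,dW(\Lambda). \tag{1}
$$

According to [3], $\hat\Delta_n\Rightarrow\Delta(\lambda)$ for the maximum likelihood estimator, if $\lambda$ is strictly positive, of class $C^2$ and satisfies some integrability conditions. The same limit arises throughout $\mathscr F$ for any estimator with the efficient linear expansion. Indeed, $\dot\Lambda$ is continuous with limits at $\pm\infty$, so $\Lambda(\vartheta,\cdot)$ is differentiable in $\vartheta$ in the uniform norm, and the delta method applies. Below we use only definition (1).

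Call $\lambda,\tilde\lambda\in\mathscr F$ *isospectral* if $\Delta(\lambda)$ and $\Delta(\tilde\lambda)$ have the same law, that is, if the two tests have the same threshold at every level. Intensities of the same *type*, $\tilde\lambda(s)=b\lambda(a+bs)$ with $b>0$, are isospectral. The problem is to find how different isospectral intensities can be. We measure distances by
$$
\|f\|_r=\Big(\int_{\mathbb R}|f(s)|^r(1+s^2)\,ds\Big)^{1/r},\qquad 1<r\le2 .
$$
By Hölder's inequality these norms dominate a multiple of the $L^1$ norm.

**Invariants of the limit law.** Let $Q$ be the quantile function of the density $\lambda/\Lambda(\infty)$. Write $(h_1,h_2)^\top=\ell\circ Q$, so that $h_1,h_2\in L^2(0,1)$. For $k\ge1$ put
$$
\omega_k=(k-\tfrac12)\pi,\qquad z_k=\omega_k^2,\qquad e_k(u)=\sqrt2\cos\omega_ku,\qquad \tilde e_k(u)=\sqrt2\sin\omega_ku .
$$
Both $(e_k)$ and $(\tilde e_k)$ are orthonormal bases. Let $a_k=\langle h_1,e_k\rangle$, $b_k=\langle h_2,e_k\rangle$, $c_k=(a_k,b_k)^\top$, and
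$$
\rho_k=\sum_{j\ne k}\frac{z_j\,(a_jb_k-a_kb_j)^2}{z_j-z_k}=c_k^\top\operatorname{adj}(R_k)\,c_k,\qquad
R_k=\sum_{j\ne k}\frac{z_j\,c_jc_j^\top}{z_j-z_k}. \tag{2}
$$
Here adj denotes the adjugate matrix.

**Lemma 1.** *Two intensities in $\mathscr F$ are isospectral if and only if their masses are equal and their sequences $(\rho_k)$ are positive multiples of each other.*

**Proof.** Let $K$ be the operator with kernel $1-\max(u,v)$, so that $Ke_k=e_k/z_k$. Let $P$ be the orthogonal projection onto $\{h_1,h_2\}^\perp$. The substitution $s=Q(u)$ in (1) shows that $\Delta(\lambda)$ is distributed as $\Lambda(\infty)^2\sum\kappa_kZ_k^2$. Here the $Z_k$ are independent standard normal variables and the $\kappa_k$ are the positive eigenvalues of $PKP$, in decreasing order.

The law determines the numbers $\Lambda(\infty)^2\kappa_k$ through its Laplace transform. Since $1/z_{k+2}\le\kappa_k\le1/z_k$, it determines the mass. Once the mass is fixed, knowing the law is the same as knowing $\det(1-zPKP)$. The formula for a finite rank perturbation gives, as in [5], [13],
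$$
\det(1-zPKP)=\cos\sqrt z\;\frac{\det R(z)}{\det R(0)},\qquad R(z)=\sum_k\frac{z_k\,c_kc_k^\top}{z_k-z}.
$$
The principal part of $\det R$ at $z_k$ is $\rho_kz_k/(z_k-z)$. This proves necessity.

Conversely, let $\rho=C\tilde\rho$ with $C>0$. Then $\det R-C\det\tilde R$ is entire. On the circle $|z|=(\pi n)^2$ we have $|z_k/(z_k-z)|\le2n+1$. By dominated convergence, $R$ and $\tilde R$ are $o(n)$ there. Our entire function is thus $o(|z|)$ on these circles, and so it is constant. It tends to zero as $z\to-\infty$. Hence the two Fredholm determinants coincide. ∎

**Profiles.** We describe a density by the function $s\lambda(s)$, written in the variable $u=\Lambda(s)$. Put $x=u-\frac12$. Call $0,\frac12,1$ the *nodes*, and let $d(u)$ be the distance from $u$ to the nearest node.

Let $0\le\eta\le\frac18$ and $\theta=\frac12-\eta$. An *$\eta$-profile* is a function $p$ on $[0,1]$ such that $p'$ belongs to the Hölder space $C^{1/2}$, $xp>0$ off the nodes, and
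$$
p(0)=p(\tfrac12)=p(1)=0,\qquad p'(0)=p'(1)=-4,\qquad p'(\tfrac12)=1/\theta . \tag{3}
$$
Define $J$ and $Q$ by $J(\frac12)=0$ and
$$
J'=\frac1p-\frac\theta x+\frac1{4u}-\frac1{4(1-u)},\qquad
Q=\frac{\operatorname{sgn}(x)\,|x|^\theta}{(u(1-u))^{1/4}}\;e^{J}. \tag{4}
$$
Conditions (3) cancel the poles, and $|J'|\le Cd^{-1/2}$. Since $Q'=Q/p>0$ off the nodes, $Q$ is the quantile function of a probability density $f_p$ on $\mathbb R$. For this density,
$$
f_p\circ Q=\frac pQ,\qquad f_p'\circ Q=-\frac{p\,(1-p')}{Q^2},\qquad h_2=1-p',\qquad h_1=\frac{h_2}Q . \tag{5}
$$
Thus $f_p$ is positive except at $0$, where it is of order $|s|^{1/\theta-1}$. At infinity, $f_p=O(|s|^{-5})$ and $f_p'=O(s^{-6})$. If $\eta>0$, then $h_1\in L^2$ and $f_p'(s)\to0$ as $s\to0$. In that case $f_p\in\mathscr F\cap C^1(\mathbb R)$.

**Lemma 2.** *Let $1<r<2$, let $p$ be a $0$-profile, and let $p_n$ be $\eta_n$-profiles with $\eta_n\to0$. Assume that*

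- *$|p_n|\ge cd$ for some $c>0$;*
- *the $p_n'$ are bounded in $C^{1/2}$ on a fixed neighbourhood of the nodes;*
- *$\int_0^1|p_n-p|^{r-1}du\to0$.*

*Then $\|f_{p_n}-f_p\|_r\to0$.*

**Proof.** We have $|J_n'|\le Cd^{-1/2}$ and $J_n'\to J'$ in measure. Hence $J_n\to J$ uniformly, and $Q_n\to Q$ locally uniformly in $(0,1)$. In particular the measures $f_{p_n}ds$ converge weakly to $f_p\,ds$. Next,
$$
\|f_{p_n}\|_r^r=\int_0^1|p_n/Q_n|^{r-1}(1+Q_n^2)\,du\longrightarrow\|f_p\|_r^r .
$$
Indeed, near the nodes the integrand is at most $Cd^{-1/2}$. Elsewhere we use $\big||p_n|^{r-1}-|p|^{r-1}\big|\le|p_n-p|^{r-1}$. In $L^r$, weak convergence and convergence of the norms imply strong convergence. ∎

**The invariants for small $\eta$.** The information about the shift is now of order $1/\eta$, and it is spread over many dyadic ranges of frequencies. The next two lemmas show that $\rho_k$ then depends, to first order, on $b_k^2$ alone.

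Let $\mathcal S$ be the Banach space of sequences with norm
$$
\|y\|=\sup_{N=1,2,4,\dots}\Big(\sum_{N\le k<2N}y_k^2\Big)^{1/2}.
$$
Note that $\sup|y_k|\le\|y\|$ and $\|y\tilde y\|\le\|y\|\sup|\tilde y_k|$, where products are taken termwise. Write $D_t\phi(u)=\phi(u+t)-\phi(u)$. Let $\mathcal N$ be the Banach algebra of continuous functions on $[0,1]$ with norm
$$
\|\phi\|_{\mathcal N}=\sup|\phi|+\sup_{0<t<1}t^{-1/2}\|D_t\phi\|_{L^\infty(0,1-t)}+\sup_{0<t<1}t^{-3/4}\|D_t\phi\|_{L^4(0,1-t)} .
$$
Then
$$
\Big\|\sum_k\omega_k^{-1}y_ke_k\Big\|_{\mathcal N}\le C\|y\|. \tag{6}
$$
To check this, let $\|y\|\le1$. The part of the sum with $N\le k<2N$ is $O(N^{-1/2})$ in $L^\infty$ and $O(N^{-1})$ in $L^2$, hence $O(N^{-3/4})$ in $L^4$. Its derivative obeys the same bounds multiplied by $N$. Thus $D_t$ contributes a factor $\min(1,Nt)$, and summation over $N$ gives (6).

For $\nu\in1+\mathcal S$ put
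$$
h^\nu=5+5\sqrt2\sum_k(-1)^{k-1}\omega_k^{-1}(\nu_k-1)e_k,\qquad p_\nu(u)=u-\int_0^uh^\nu .
$$
Then $p_\nu(0)=0$, $p_\nu'(1)=-4$, and the coefficients of $h^\nu=1-p_\nu'$ are
$$
b_k=5\sqrt2\,(-1)^{k-1}\omega_k^{-1}\nu_k=\omega_k\langle u-p_\nu,\tilde e_k\rangle . \tag{7}
$$
Integration by parts shows that every $C^\infty$ profile equals $p_\nu$ for some $\nu$ with $\nu_k=1+O(1/k)$.

Fix a $0$-profile $p_{\bar\nu}$ and a small $\delta_0>0$. For $0<\eta\le\frac18$, let $V_\eta$ be the set of $\nu$ such that $\|\nu-\bar\nu\|\le\delta_0$ and $p_\nu$ satisfies (3). On this set $|p_\nu-p_{\bar\nu}|\le C\delta_0d$, by (6). We choose $\delta_0$ so that all these $p_\nu$ are $\eta$-profiles with $|p_\nu|\ge cd$. Finally, put $v_k=\sqrt2\sin(\omega_k/2)\in\{-1,1\}$.

**Lemma 3.** *For $\nu\in V_\eta$, the density $f_{p_\nu}$ has*
$$
a_k=A_\eta\,v_k\,\omega_k^{-1/2-\eta}\mu_k(\nu),
$$
*where $A_\eta\ne0$ depends only on $\eta$. The map $\nu\mapsto\mu(\nu)-1$ from $V_\eta$ to $\mathcal S$ is bounded and Lipschitz, uniformly in $\eta$.*

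**Proof.** Constants $C$ do not depend on $\eta$. Let $\nu,\tilde\nu\in V_\eta$. The difference $p_\nu-p_{\tilde\nu}$ vanishes with its derivative at the nodes, so its modulus is at most $C\|\nu-\tilde\nu\|d^{3/2}$. Therefore
$$
|J_\nu'|\le Cd^{-1/2},\qquad |J_\nu'-J_{\tilde\nu}'|\le C\|\nu-\tilde\nu\|\,d^{-1/2}.
$$
If $J(\frac12)=0$ and $|J'|\le d^{-1/2}$, then $|D_tJ|\le C\min(t^{1/2},td^{-1/2})$, and so $\|J\|_{\mathcal N}\le C$. By (4) and (5),
$$
h_1=\Big(1-\frac1\theta\Big)\,\Omega\,(1+\phi_\nu),\qquad
\Omega=\frac{\operatorname{sgn}(x)(u(1-u))^{1/4}}{|x|^{\theta}},\qquad
\phi_\nu=\frac{h^\nu e^{-J_\nu}}{1-1/\theta}-1 .
$$
Here $\phi_\nu(\frac12)=0$. Since $\mathcal N$ is a Banach algebra, the map $\nu\mapsto\phi_\nu\in\mathcal N$ is uniformly bounded and Lipschitz.

We claim that
$$
\big\|\big(\omega_k^{1/2+\eta}\langle\Omega\phi,e_k\rangle\big)_k\big\|\le C\|\phi\|_{\mathcal N}\qquad\text{whenever }\phi(\tfrac12)=0. \tag{8}
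$$
Let $\|\phi\|_{\mathcal N}\le1$. Extend $g=\Omega\phi$ evenly about $0$ and oddly about $1$, and extend $d$ periodically. We have $|g|\le Cd^\eta$. Hence the set $\{d\le2t\}$ contributes at most $Ct^{1/2+\eta}$ to $\|D_tg\|_{L^2(0,4)}$. On the set $\{d>2t\}$,
$$
|D_tg|\le Cd^{-\theta}|D_t\phi|+Ct\,d^{\eta-1}.
$$
By Hölder's inequality, the first term has $L^2$ norm at most $Ct^{1/4-\theta}t^{3/4}=Ct^{1/2+\eta}$. Direct integration gives the same bound for the second term. By Parseval's identity,
$$
\sum_k\langle g,e_k\rangle^2\sin^2(\omega_kt/2)\le Ct^{1+2\eta}.
$$
Taking $t=1/(2N)$ proves (8).

It remains to treat $\Omega$ itself. Let $\chi$ be smooth, even, supported in $|x|\le\frac14$ and equal to one near $0$. Then
$$
\Omega=2^{-1/2}\operatorname{sgn}(x)|x|^{-\theta}\chi(x)+\Omega\phi_*,
$$
where $\phi_*$ is a fixed smooth function vanishing at $\frac12$. The last term is covered by (8). The $k$-th coefficient of the first term is
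$$
-\sqrt2\,v_k\int_0^\infty x^{-\theta}\chi(x)\sin\omega_kx\,dx
=-\sqrt2\,\Gamma(1-\theta)\cos\frac{\pi\theta}2\;v_k\,\omega_k^{\theta-1}+O(\omega_k^{-2}).
$$
The remainder is obtained by integrating the part containing $1-\chi$ twice by parts. The constant $\Gamma(1-\theta)\cos(\pi\theta/2)$ stays away from zero, and the lemma follows. ∎

**Lemma 4.** *For $\nu\in V_\eta$, the invariants of $f_{p_\nu}$ satisfy*
$$
\omega_k^{2+2\eta}\rho_k=A_\eta'\,\big[\nu_k^2+\eta\,T_\eta(\nu)_k+\pi_k(\eta)\big].
$$
*The number $A_\eta'>0$ and the sequence $\pi_k(\eta)$ depend neither on $\nu$ nor on $\bar\nu$. The map $T_\eta:V_\eta\to\mathcal S$ is bounded and Lipschitz, uniformly in $\eta$.*

**Proof.** For $1\le\gamma\le2$ define
$$
(H_\gamma y)_k=\sum_{j\ne k}H_{kj}y_j,\qquad
H_{kj}=\frac{\omega_k^{\gamma-1}\omega_j^{2-\gamma}}{z_j-z_k}=\frac1{\pi(j-k)}\,\frac{\tau^{2-\gamma}}{1+\tau},\qquad \tau=\frac{\omega_j}{\omega_k}.
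$$
Uniformly in $\gamma$,
$$
|H_{kj}|\le\frac1{\pi|j-k|},\qquad H_{kj}=\frac1{2\pi(j-k)}+O(1/k). \tag{9}
$$

These operators are uniformly bounded on $\mathcal S$. Indeed, let $N\le k<2N$. By the first bound in (9) and the Cauchy–Schwarz inequality on dyadic blocks, the indices $j<N/2$ and $j\ge4N$ contribute $O(N^{-1/2}\|y\|)$ to $(H_\gamma y)_k$. For the remaining indices, use the second formula in (9) and the $\ell^2$ boundedness of the discrete Hilbert transform.

Now let $y$ have period $4$, with $|y_j|\le1$. By (9), the sum of $H_{kj}y_j$ over $j\le3k/2$ is $O(1)$, because $l\mapsto y_{k+l}-y_{k-l}$ is periodic with mean zero. For $j>3k/2$ we have $H_{kj}=\omega_k^{-1}\tau^{-\gamma}(1+O(\tau^{-2}))$. Comparison with an integral gives, uniformly in $k$ and $\eta$,
$$
(H_{1+2\eta}1)_k=\frac1{2\pi\eta}+O(1),\qquad (H_\gamma y)_k=O(1)\quad\text{for }\gamma\ge\tfrac32 . \tag{10}
$$

Put $w_k=(-1)^{k-1}v_k$, a sequence of period $4$. Insert (7) and Lemma 3 in (2) and expand the square. This gives
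$$
\omega_k^{2+2\eta}\rho_k=50A_\eta^2\Big[\frac{\nu_k^2}{2\pi\eta}+E(\mu,\nu)_k\Big],
$$
where
$$
E(\mu,\nu)=\nu^2\Big(H_{1+2\eta}(\mu^2)-\frac1{2\pi\eta}\Big)-2w\mu\nu\,H_{3/2+\eta}(w\mu\nu)+\mu^2H_2(\nu^2).
$$
Expand $E(\mu,\nu)-E(1,1)$ in $\mu-1$ and $\nu-1$. By (10) and the boundedness of $H_\gamma$, every term is a multilinear map into $\mathcal S$ whose norm is bounded uniformly in $\eta$. By Lemma 3, we may take
$$
T_\eta(\nu)=2\pi\big[E(\mu(\nu),\nu)-E(1,1)\big],\qquad \pi_k(\eta)=2\pi\eta\,E(1,1)_k. \qquad ∎
$$

The restriction $r<2$ comes from the last lemma.

**Lemma 5.** *Let $1<r<2$ and let $B$ be a finite set of indices. There are smooth functions $\varphi$ with any prescribed coefficients $\langle\varphi,\tilde e_k\rangle$, $k\in B$, and with $\int|\varphi|^{r-1}$ arbitrarily small. As this integral tends to zero, their supports can be kept in a fixed compact set containing no node. One may also require either of the following:*

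*(a) the supports lie in a given open subinterval of $(0,1)$;*

*(b) $x\varphi\ge0$, provided that $1,2\notin B$.*

**Proof.** In case (a), consider the vectors $\pm(\tilde e_k(u))_{k\in B}$, with $u\neq\frac12$ in the given interval. In case (b), consider the vectors $\operatorname{sgn}(x)(\tilde e_k(u))_{k\in B}$, with $u$ off the nodes.

Neither family lies in a closed half-space whose boundary contains the origin. In case (a) this follows from the linear independence of the $\tilde e_k$ on the interval. In case (b) there would otherwise be a nonzero $\psi\in\operatorname{span}\{\tilde e_k:k\in B\}$ with $x\psi\ge0$. This is impossible, because $\psi$ is orthogonal to
$$
\tilde e_1-\tilde e_2=-2\sqrt2\cos(\pi u)\sin(\pi u/2),
$$
which has the sign of $x$.

So the origin is interior to the convex hull of finitely many of these vectors. This remains true when the point values are replaced by averages against nonnegative smooth bumps of small width $\delta$ and unit integral. The prescribed vector is then a nonnegative combination of the averaged vectors, with coefficients bounded as $\delta\to0$. The corresponding combination of signed bumps satisfies $\int|\varphi|^{r-1}=O(\delta^{2-r})$. ∎

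## 3. Main result

**Theorem 1.**

*(i) The law of $\Delta(\lambda)$ determines the mass of $\lambda\in\mathscr F$.*

*(ii) Let $1<r<2$ and $\delta>0$. Let $f_0,\dots,f_m$ be nonnegative functions with $\|f_i\|_r<\infty$ and the same positive mass. Then there are isospectral $\lambda_0,\dots,\lambda_m\in\mathscr F$ such that*
$$
\|\lambda_i-f_i\|_r<\delta,\qquad i=0,\dots,m.
$$
*Each $\lambda_i$ is continuously differentiable, is positive except at one point, and satisfies $\int(s^2\lambda_i+s^4|\lambda_i'|)\,ds<\infty$.*

*(iii) Statement (ii) is false for $r=2$. Namely, let*
$$
f_0=e^{-s}\,\mathbf 1_{(0,\infty)},\qquad f_1=\mathbf 1_{(0,1/2)}+\tfrac12\mathbf 1_{(1/2,3/2)}.
$$
*There is $\delta>0$ such that no $\lambda_0,\lambda_1\in\mathscr F$ with $\|\lambda_i-f_i\|_2<\delta$ are isospectral.*

**Proof.** Part (i) is contained in Lemma 1. We prove (ii) in four steps.

**A.** We pass to smooth $0$-profiles whose differences are trigonometric polynomials with disjoint spectra.

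**B.** We make their coefficients $b_k$ equal up to sign.

**C.** We make all these coefficients nonzero.

**D.** For small $\eta>0$, we solve all the equations for the $\rho_k$ simultaneously.

Each step changes the densities by an arbitrarily small amount in $\|\cdot\|_r$. The choices made in a step are fixed before the next step begins.

We keep track of conditions (3) by the linear map
$$
L\psi=\big(\psi'(0),\ \psi'(\tfrac12),\ \psi(\tfrac12),\ \psi(1)\big).
$$
A polynomial in the $\tilde e_k$ always has $\psi(0)=\psi'(1)=0$. So adding it to a profile preserves (3) if $L\psi=0$. We have
$$
L\tilde e_k=\sqrt2\,\big(\omega_k,\ \omega_k\cos\tfrac{\omega_k}2,\ \sin\tfrac{\omega_k}2,\ \sin\omega_k\big).
$$
The sequences $1$, $\cos(\omega_k/2)$, $\sin(\omega_k/2)$, $\sin\omega_k$ are orthogonal over any four consecutive indices, and $\omega_{k+3}/\omega_k\to1$. Hence there is $N_1\ge2$ such that $L$ is bijective on the span of any four consecutive $\tilde e_k$ with $k>N_1$. We call such a set of indices a *quadruple*.

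**Step A.** Dividing by the common mass and translating each $f_i$, we may assume that the $f_i$ are probability densities with median $0$. Translations preserve the limit law and are bounded for $\|\cdot\|_r$.

By approximation on each half-line, we may further assume that $f_i$ is smooth and positive off $0$, equals $|s|$ near $0$, and is a multiple of $|s|^{-5}$ near each of $\pm\infty$. Let $F_i$ be its distribution function, and define $p^i(F_i(s))=sf_i(s)$. Then $p^i$ is a smooth $0$-profile and $f_{p^i}=f_i$. Near the three nodes, $p^i$ equals $-4u$, $2x$ and $4(1-u)$ respectively. So all the differences $p^i-p^0$ are supported in an open set $O$ whose closure contains no node.

For $i=1,\dots,m$ in turn, proceed as follows. By Lemma 5(a), choose $\varphi_i\in C_c^\infty(O)$, with $\int|\varphi_i|^{r-1}$ small, such that $p^i-p^0+\varphi_i$ is orthogonal to $\tilde e_k$ for $k\le N_i$. This function is annihilated by $L$, and its sine series converges in $C^2$. Take a long partial sum and correct it on the first quadruple after $N_i$. We obtain a polynomial $\psi_i$ such that

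- $L\psi_i=0$;
- $\psi_i-(p^i-p^0+\varphi_i)$ is as small as we wish in $C^2$;
- the spectrum of $\psi_i$ lies in a block $B_i=\{N_i+1,\dots,N_{i+1}\}$ of at least eight indices.

Next choose $\varphi_0\in C_c^\infty(O)$ with $\operatorname{sgn}(x)\varphi_0\ge\sum_{i\ge1}|\varphi_i|$ and with $\int|\varphi_0|^{r-1}$ small. For example, take $\operatorname{sgn}(x)\sum_{i\ge1}(\varphi_i^2+\delta_1)^{1/2}$, with small $\delta_1>0$, times a cutoff function. Set
$$
\bar p^0=p^0+\varphi_0,\qquad \bar p^i=\bar p^0+\psi_i\quad(i\ge1).
$$
For $i\ge1$, the function $\bar p^i$ differs from $p^i+\varphi_0+\varphi_i$ by a $C^2$-small function that vanishes with its derivative at the nodes. Also $x(\varphi_0+\varphi_i)\ge0$. Hence all the $\bar p^i$ are smooth $0$-profiles with $|\bar p^i|\ge|p^i|/2$. By Lemma 2, $f_{\bar p^i}$ can be made arbitrarily close to $f_i$.

**Step B.** By Lemma 5(b), choose $\varphi$ with $x\varphi\ge0$ and
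$$
\langle u-\bar p^0-\varphi,\tilde e_k\rangle=\tfrac12\langle\psi_i,\tilde e_k\rangle,\qquad k\in B_i,\quad i=1,\dots,m.
$$
Add $\varphi$ to every $\bar p^i$, keeping the notation. They remain smooth $0$-profiles. By Lemma 2, the densities change arbitrarily little.

Let $\sigma^0\equiv1$. For $i\ge1$, let $\sigma^i_k=-1$ on $B_i$ and $\sigma^i_k=1$ elsewhere. Since $\bar p^i=\bar p^0+\psi_i$, formula (7) gives
$$
\bar p^i=p_{\sigma^i\bar\nu},\qquad i=0,\dots,m, \tag{11}
$$
for a single sequence $\bar\nu_k=1+O(1/k)$.

**Step C.** Let $B_0$ be the complement of $B_1\cup\dots\cup B_m$. Only finitely many $\bar\nu_k$ vanish. Suppose $\bar\nu_k=0$ with $k\in B_l$. Take a quadruple in $B_l$ that avoids $k$, and correct $\tilde e_k$ on it to get a polynomial $\psi$ with $L\psi=0$. Add $\tau\sigma_k^i\psi$ to $\bar p^i$ for every $i$.

For small $\tau\ne0$ we still have $0$-profiles of the form (11). The $k$-th coefficient becomes nonzero, and no new zero appears. After finitely many such changes,
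$$
\inf_k|\bar\nu_k|>0. \tag{12}
$$

**Step D.** Fix a quadruple in each $B_l$, $l=0,\dots,m$. We look for the final profiles in the form $p_{\nu^i}$, where
$$
\nu^i=\sigma^i(\bar\nu+t)+y^i .
$$
Here $y=(y^0,\dots,y^m)\in\mathcal S^{m+1}$, and the sequence $t$ is supported on the chosen quadruples.

First we determine $t$ from the requirement that every $p_{\nu^i}$ satisfy (3) with $\theta=\frac12-\eta$. Let $q_l\in\mathbb R^4$ be the contribution of the $l$-th quadruple of $t$ to $Lp_{\bar\nu+t}$. This quadruple and $q_l$ determine each other linearly. The requirement prescribes the $m+1$ vectors
$$
\sum_{l=0}^mq_l\qquad\text{and}\qquad\sum_{l=0}^mq_l-2q_i,\quad i=1,\dots,m,
$$
so it has a unique solution $t=t(y,\eta)$. By (6), this solution is affine in $y$, its linear part is bounded and independent of $\eta$, and $\|t\|\le C(\|y\|+\eta)$.

Let $\|y\|=\max_i\|y^i\|\le\sqrt\eta$, with $\eta$ small. Then $\nu^i$ lies in the set $V_\eta$ centred at $\sigma^i\bar\nu$, so Lemma 4 applies to it. By (12), the numbers $|\bar\nu_k+t_k|$ are bounded away from zero. Define, termwise,
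$$
\Phi(y)^i=-\frac{(y^i)^2+\eta\,T_\eta(\nu^i)}{2\sigma^i(\bar\nu+t)} .
$$
On the ball $\|y\|\le\sqrt\eta$, Lemma 4 shows that $\|\Phi(y)\|\le C\eta$ and that $\Phi$ has Lipschitz constant at most $C\sqrt\eta$. For small $\eta$ it is therefore a contraction of this ball. At its fixed point,
$$
(\nu^i)^2+\eta\,T_\eta(\nu^i)=(\bar\nu+t)^2,\qquad i=0,\dots,m.
$$

The right side does not depend on $i$. By Lemma 4, the densities $\lambda_i=f_{p_{\nu^i}}$ have the same sequence $(\rho_k)$. By Lemma 1, they are isospectral. As $\eta\to0$, estimate (6) and Lemma 2 give $\|\lambda_i-f_{\bar p^i}\|_r\to0$. The remaining properties of $\lambda_i$ were noted after (5). This proves (ii).

**Proof of (iii).** Let $f\in\mathscr F$ be a probability density with distribution function $F$. Integration by parts gives
$$
c_k(f)=\sqrt2\,\omega_k\int_{\mathbb R}\binom{-f(s)}{F(s)-sf(s)}\sin(\omega_kF(s))\,f(s)\,ds .
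$$
This formula extends $c_k$ to all densities with $\|f\|_2<\infty$, and the extension is continuous for $\|\cdot\|_2$. For the two densities in (iii), direct integration gives
$$
c_k(f_0)=\sqrt2\binom{\xi_k-1}{\xi_kl_k},\qquad
c_k(f_1)=\sqrt2\left[\binom{-1}0+\cos\frac{\omega_k}2\binom{1/2}{1/4}\right],
$$
where
$$
\xi_k=\frac{(-1)^{k-1}}{\omega_k},\qquad l_k=\int_0^{\omega_k}\frac{1-\cos v}v\,dv\sim\log k .
$$
In both cases $\sum_k|c_k|^2=\infty$.

Suppose that (iii) fails. After normalisation, there are isospectral pairs of probability densities $f_{0,n},f_{1,n}\in\mathscr F$ with $\|f_{i,n}-f_i\|_2\to0$.

Fix $i$. Let $\mathbb I_n=\sum_jc_jc_j^\top$ be the information matrix of $f_{i,n}$, and let $\tau_n$ be its trace. By Fatou's lemma, $\tau_n\to\infty$. For fixed $k<N$, the matrix $R_k$ of $f_{i,n}$ satisfies
$$
\|R_k-\mathbb I_n\|\le C_{k,N}+\frac{z_k}{z_N-z_k}\,\tau_n .
$$
Since $N$ is arbitrary, $R_k-\mathbb I_n=o(\tau_n)$. By (2), along a subsequence and for every $k$,
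$$
\frac{\rho_k(f_{i,n})}{\tau_n}\longrightarrow r^i_k:=c_k(f_i)^\top G^i\,c_k(f_i),
$$
where $G^i$ is positive semidefinite with trace one.

By Lemma 1, the sequences $\rho(f_{0,n})$ and $\rho(f_{1,n})$ are proportional. So $r^0$ and $r^1$ are linearly dependent. The vector $c_k(f_1)$ is periodic in $k$ and takes two linearly independent values. Hence $r^1$ is periodic and not identically zero. It follows that $r^0$ is periodic.

Since $r^0_k\to2G^0_{11}$, this sequence is constant. That is,
$$
G^0_{11}(\xi_k^2-2\xi_k)+2G^0_{12}(\xi_k-1)\xi_kl_k+G^0_{22}\xi_k^2l_k^2=0\qquad\text{for all }k.
$$
Dividing by $\xi_kl_k$ and letting $k\to\infty$ gives $G^0_{12}=0$. Dividing by $\xi_k$ then gives $G^0_{11}=0$. Finally $G^0_{22}=0$, which contradicts $\operatorname{tr}G^0=1$. ∎

**Corollary 1.** *There are arbitrarily large finite sets of isospectral intensities of pairwise different types. Moreover, let $\Psi$ be an $L^1$-continuous real functional on the nonzero nonnegative integrable functions. Then $\Psi(\lambda)$, $\lambda\in\mathscr F$, is determined by the law of $\Delta(\lambda)$ if and only if $\Psi$ is a function of the mass.*

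**Proof.** Bounded functions with compact support are dense in $L^1$, so Theorem 1(ii) also holds for the $L^1$ distance. Apply it to densities of pairwise different types. By the convergence of types theorem, sufficiently close approximations still have different types.

If $\Psi$ is determined by the law, the same approximation gives $\Psi(f_0)=\Psi(f_1)$ whenever the masses are equal. The converse is Theorem 1(i). ∎

The distinction between $r<2$ and $r=2$ concerns exact equality of the laws. Approximate equality is easy in all these norms. Multiply a smooth positive $\lambda$ by $1+n^{-1/2}\chi(s)\sin ns$, with a smooth cutoff $\chi$. Then $\mathbb I^{-1}\to0$ while $\dot\Lambda$ stays bounded, so (1) tends in law to $\Lambda(\infty)^2\int_0^1W^2$.

The narrow peaks of Lemma 5 are needed only to join distant shapes. One may instead start from a single smooth $0$-profile, delete its coefficients $b_k$ in $m$ remote blocks of eight indices, and restore (3) on a fixed quadruple. This changes $p'$ arbitrarily little in $C^{1/2}$, and (11) holds with all the profiles equal. Step C makes them distinct. Step D then gives $m+1$ isospectral densities whose scale scores $h_2$ are uniformly close to the original one. They have different types, because each has its only zero at $0$ and rescaling does not change the profile.

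The intensities constructed here are of class $C^1$, have finite Fisher information, satisfy the tail condition $\mathscr R_3$ of [3], and generate mutually equivalent Poisson measures. They do not satisfy condition $\mathscr R_1$ of [3], which requires strict positivity and two derivatives. The single zero is what supplies the small parameter in Lemma 4. Parts (i) and (iii) of the theorem hold in particular under $\mathscr R_1$. Whether part (ii) holds in that smaller class remains open.

## References

[1] Can, S. U., Khmaladze, E. V., Laeven, R. J. A. (2026). Goodness-of-fit testing for point processes in large populations. arXiv:2605.15814.

[2] Dabye, A. S. (2013). On the Cramér–von Mises test with parametric hypothesis for Poisson processes. *Stat. Inference Stoch. Process.* 16, 1–13.

[3] Dabye, A. S., Kutoyants, Yu. A., Tanguep, E. D. (2018). On APF test for Poisson process with shift and scale parameters. arXiv:1806.06405.

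[4] Dachian, S., Kutoyants, Yu. A. On the goodness-of-fit tests for some continuous time processes. arXiv:0903.4642.

[5] Darling, D. A. (1955). The Cramér–Smirnov test in the parametric case. *Ann. Math. Statist.* 26, 1–20.

[6] Day, M. M. (1940). The spaces $L^p$ with $0<p<1$. *Bull. Amer. Math. Soc.* 46, 816–823.

[7] Golub, G. H. (1973). Some modified matrix eigenvalue problems. *SIAM Rev.* 15, 318–334.

[8] Kac, M. (1966). Can one hear the shape of a drum? *Amer. Math. Monthly* 73, no. 4, part II, 1–23.

[9] Kac, M., Kiefer, J., Wolfowitz, J. (1955). On tests of normality and other tests of goodness of fit based on distance methods. *Ann. Math. Statist.* 26, 189–211.

[10] Khmaladze, E. V. (2016). Unitary transformations, empirical processes and distribution free testing. *Bernoulli* 22, 563–588.

[11] Nazarov, A. I., Petrova, Yu. P. (2016). The small ball asymptotics in Hilbert norm for the Kac–Kiefer–Wolfowitz processes. *Theory Probab. Appl.* 60, 460–480.

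[12] Stephens, M. A. (1976). Asymptotic results for goodness-of-fit statistics with unknown parameters. *Ann. Statist.* 4, 357–369.

[13] Sukhatme, S. (1972). Fredholm determinant of a positive definite kernel of a special type and its application. *Ann. Math. Statist.* 43, 1914–1926.

[14] Tyurin, Yu. N. (1970). On parametric hypotheses testing with nonparametric tests. *Teor. Veroyatnost. i Primenen.* 15, 745–749.
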